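# Distributed Threshold Scheduling Near Capacity: A Transcendental Delay Exponent and the Limits of Approximate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ identical buffered users on a collision channel, each transmitting when it has a packet and its channel exceeds a threshold. The queues are strongly dependent, so for more than two users the delay is usually estimated from an approximate model with finitely many unknowns. We determine how accurate such a model can be near capacity. We assume a fixed $K\ge3$, channels that are independent across users and slots, exceedance probability $1/K$, and Poisson or Bernoulli arrivals.

Let $\varepsilon$ be the gap between the arrival rate and capacity. We first prove that, as $\varepsilon\to0$, the mean delay equals a simple rational function plus a term of exact order $\varepsilon^{-\alpha}$. The exponent $\alpha\in(0,1)$ is explicit and is transcendental for every $K\ge3$. For three users with Poisson arrivals, $\alpha\approx0.535$.

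We then deduce that every model made of finitely many polynomial or restricted analytic relations has a delay error of order at least $\varepsilon^{-\alpha}$, however many states it tracks. The rational function attains this order.

## I. Introduction

When many devices share one gateway, collecting their channel states is expensive. A threshold rule avoids this cost: each device measures its own channel and transmits only when the channel is good. The price is paid in collisions and in waiting time. The waiting time is hard to compute, because a user's chance of success depends on which other queues are empty.

Shmuel, Cohen and Gurewitz [1] study this system with the threshold set so that one user exceeds it per slot on average. They give three approximate queueing models. The first adapts the coupled chains of Ephremides and Zhu [2], the second assumes a constant collision probability, and the third extends the second to Good-Bad channels. They note that an exact characterization is unsolved.

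Each of these models replaces the $K$-dimensional chain by finitely many equations, and each can be refined by tracking more states or more correlations. For two identical users with memoryless channels, the mean delay is a rational function of the arrival rate [3]. One may therefore hope that a sufficiently refined model is exact for three users, or at least has bounded error. We show that this is impossible, and we find the best possible order of the error.

### A. Main contributions

We fix $K\ge3$ identical users with memoryless channels, exceedance probability $1/K$, and Poisson or Bernoulli arrivals. We then let the gap to capacity $\varepsilon$ tend to zero.

Our first contribution concerns the true system. Its mean delay is $W=W_0+\Theta(\varepsilon^{-\alpha})$, where $W_0$ is an explicit rational function of order $1/\varepsilon$ and $\alpha$ is an explicit transcendental number (Theorem 1). Its success probability exceeds the saturated value by $\Theta(\varepsilon\log(1/\varepsilon))$ (Theorem 2).

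Our second contribution concerns all finite models, a class that includes those of [1] and [2]. Their delay error is at least of order $\varepsilon^{-\alpha}$, so $W_0$ is optimal up to a constant factor. Moreover, $W$ is not algebraic, and it satisfies no linear differential equation over $\mathbb Q[\lambda]$, where $\lambda$ is the arrival rate (Theorem 3).

Section II gives the model. Section III analyzes the true system, and Section IV derives the limits on approximate models. Section V concludes, and the appendices contain the deferred calculations.

## II. System Model and Assumptions

There are $K\ge3$ users, and time is slotted. In each slot, each user exceeds the threshold with probability $1/K$, independently across users and slots. A user transmits if it exceeds the threshold and its queue is nonempty. A packet departs exactly when it is the only one transmitted. This is the time independent setting of [1], or equivalently buffered slotted ALOHA with attempt probability $1/K$.

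The numbers of arrivals $A_i(n)$ are i.i.d. and independent of the channels. They are either Poisson or Bernoulli with mean $\lambda$, so their variance is $\sigma^2(\lambda)=\lambda$ or $\lambda(1-\lambda)$, respectively. A packet may first be sent in the slot after its arrival. Put

$$
\mu=\frac1K\Big(1-\frac1K\Big)^{K-1},\qquad \varepsilon=\mu-\lambda>0 .
$$

Here $\mu$ is the throughput per user when all users are backlogged.

The vector of queue lengths $X(n)$ is an irreducible Markov chain. For a state $x$, let $Z$ be the set of empty queues, and write

$$
m=|Z|,\qquad S=\sum_i x_i,\qquad T=1+S .
$$

Each nonempty queue has a departure with probability $w_m=\mu(1-1/K)^{-m}$. We denote the one-step increment by $\Delta$, and the drift of a function $f$ by

$$
Lf(x)=\mathbb E_x[f(x+\Delta)-f(x)].
$$

Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,C$ may change from line to line and may depend on $K$, but not on $\varepsilon$ or $x$. From every state, $\Delta$ has bounded moments, at most one packet departs, and $\mathbb P(\Delta=e_i)\ge c$ for every unit vector $e_i$.

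Let $B_i(n)$ indicate that user $i$ is the only one above the threshold. Then

$$
X_i(n+1)\le (X_i(n)-B_i(n))^+ +A_i(n).
$$

Thus each queue is dominated by a single stable queue with service probability $\mu$, and $X$ is positive recurrent. Furthermore,

$$
\mathbb E e^{\varepsilon(A_i-B_i)}\le\exp\big(\lambda(e^\varepsilon-1)+\mu(e^{-\varepsilon}-1)\big)\le1 .
$$

By Kingman's martingale bound, the length of the dominating queue after service has stationary tail at most $e^{-\varepsilon y}$. Hence

$$
\mathbb E\,T^k\le C_k\,\varepsilon^{-k}\qquad(k\ge0). \tag{1}
$$

Here and below, expectations are in steady state. By (1), $\mathbb E\,Lf=0$ for every $f$ of polynomial growth.

By Little's law, the mean delay, including the successful slot, is $W=\mathbb ES/(K\lambda)$. The probability that a transmission succeeds is $p_{succ}=K\lambda/\mathbb P(X_1>0)$.

## III. Performance Analysis

Sidi and Segall [3] found the mean delay for two identical users. For more users, there are approximations [1], [2], [4] and bounds on the queue lengths [5]. Bordenave, McDonald and Proutière [6] justified decoupling for the stability region as $K\to\infty$. We are not aware of an earlier determination of the second-order delay term for any $K\ge3$, or of an error bound that applies to all finite models.

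Several ideas in our proof come from earlier work. Setting the stationary drift of a test function to zero is a standard method; see [7]. The harmonic function in Lemma 3, and the way angles determine its degree, come from the work of Varadhan and Williams on Brownian motion in a wedge [8]. Perturbations of such functions were used for walks in a quadrant in [9]. Excluding closed forms through the arithmetic of an exponent follows Bostan, Raschel and Salvy [10]. The main additional difficulty here is that every subset of the $K$ queues can become empty. We must show that pairs determine the exponent, with estimates that are uniform in $\varepsilon$.

Define

$$
a=\sigma^2(\mu)+\mu,\qquad b=\frac{\mu^2}{a},\qquad t=\sqrt{1-2b}.
$$

Thus $b=\mu/2$ for Poisson arrivals and $b=\mu/(2-\mu)$ for Bernoulli arrivals. Set

$$
\varphi=\arctan t,\qquad \psi=\arctan\frac{K-2}{Kt},\qquad \alpha=1-\frac{\psi}{\varphi}. \tag{2}
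$$

Since $Kb<1$, we have $0<\psi<\varphi<\pi/4$, so $0<\alpha<1$. Some rounded values of $\alpha$ follow.

| $K$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| Poisson | 0.5350 | 0.3581 | 0.2678 | 0.1175 |
| Bernoulli | 0.5298 | 0.3549 | 0.2657 | 0.1170 |

**Theorem 1.** *In the model of Section II, fix $K\ge3$ and let*

$$
W_0(\lambda)=\frac{1-K\lambda+\sigma^2(\lambda)/\lambda}{2K(\mu-\lambda)} .
$$

*There are constants $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon$,*

$$
c_1\,\varepsilon^{-\alpha}\le W-W_0\le c_2\,\varepsilon^{-\alpha}.
$$

*The exponent $\alpha$ is transcendental.*

The two bounds are proved in Subsections A to E. Transcendence is proved in Appendix B.

### A. Reduction to two empty queues

When $m$ queues are empty, the throughput falls short of its saturated value by

$$
\ell_m=K\mu-(K-m)w_m=Kw_m\Big[\Big(1-\frac1K\Big)^m-\Big(1-\frac mK\Big)\Big].
$$

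Hence $\ell_0=\ell_1=0$, and $\ell_m>0$ for $m\ge2$. This is the special feature of the exceedance probability $1/K$: a single empty queue costs no throughput.

**Lemma 1.** *We have $\mathbb E\ell_m=K\varepsilon$ and*

$$
W=W_0+\frac{\mathbb E[S\ell_m]}{K^2\lambda\varepsilon}.
$$

*Proof.* The first claim follows from $LS=\ell_m-K\varepsilon$. The departure indicator has mean $K\lambda$ and is independent of the current arrivals. Therefore the increment $\Delta S$ of $S$ satisfies

$$
\mathbb E(\Delta S)^2=K\sigma^2(\lambda)+K\lambda-K^2\lambda^2 .
$$

Substitute this in $0=\mathbb E\,L(S^2)=2\mathbb E[S(\ell_m-K\varepsilon)]+\mathbb E(\Delta S)^2$ and solve for $\mathbb ES$. ∎

For $K=2$ the product $S\ell_m$ vanishes identically, which recovers the formula of [3] at this attempt probability. For $K\ge3$, by symmetry, the bounds in Theorem 1 are equivalent to

$$
\mathbb E[S;\,X_1=X_2=0]=\Theta(\varepsilon^{1-\alpha}). \tag{3}
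$$

### B. Drift and moment estimates

Let $f$ depend on the coordinates $x_I$, where $I\subseteq\{1,\dots,K\}$. Write $s=\sum_{i\in I}x_i$ and

$$
\partial=\sum_{i\in I}\partial_i,\qquad \mathcal A=\sum_{i\in I}\partial_i^2-b\,\partial^2,\qquad \mathcal B_i=\partial_i-\frac1K\partial .
$$

Since $\mathbb E_x\Delta_i=\lambda-w_m\mathbf 1\{i\notin Z\}$, the first-order part of $Lf$ is

$$
(\beta-\varepsilon)\,\partial f+w_m\sum_{i\in Z\cap I}\mathcal B_if,
\qquad \beta=\mu-w_m\Big(1-\frac{|Z\cap I|}{K}\Big). \tag{4}
$$

If $Z\subseteq I$, then $\beta=\ell_m/K\ge0$.

Say that $f$ *has degree $\theta$* if it is homogeneous of degree $\theta$ and smooth on the closed orthant minus the origin. We set $f(0)=0$. On the segment from $x$ to $x+\Delta$, the sum of the coordinates in $I$ is at least $s-1$. Thus, for $0<\theta<1$ and $s\ge2$, Taylor's theorem shows that $Lf$ equals (4) up to $O(s^{\theta-2})$.

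When $m=0$, we have $\mathbb E_x[\Delta\Delta^{\mathsf T}]=a(\mathrm{Id}-bJ)+O(\varepsilon)$, where $J$ is the all-ones matrix. One more Taylor term gives

$$
Lf=-\varepsilon\,\partial f+\frac a2\,\mathcal Af+O(\varepsilon s^{\theta-2}+s^{\theta-3})\qquad(m=0). \tag{5}
$$

We also use the product rule

$$
L(Sf)=S\,Lf+f\cdot(\ell_m-K\varepsilon)+\mathbb E_x[\Delta S\,\Delta f], \tag{6}
$$

where $\Delta f=f(x+\Delta)-f(x)$.

**Lemma 2.** *For $k\in\{0,1\}$,*

$$
\mathbb E[T^{k+\alpha};\,m\ge1]\le C\varepsilon^{1-\alpha-k},\qquad
\mathbb E[S^k(1+X_1)^{\alpha-1}]\le C\varepsilon^{1-\alpha-k}.
$$

*Proof.* Convexity, $\ell_m\ge0$ and $\mathbb P(\Delta=e_1)\ge c$ give $L(T^{1+\alpha})\ge cT^{\alpha-1}-C\varepsilon T^\alpha$. Hence, by (1),

$$
\mathbb E\,T^{\alpha-1}\le C\varepsilon^{1-\alpha}. \tag{7}
$$

Next, for $0\le\theta<2$, take $Y=(S^2-\sum_i x_i^2)\,T^{\theta-1}$, with $I$ the set of all users. Its second derivatives are $O(T^{\theta-1})$. On $x_i=0$ we have $\mathcal B_iY=(2S/K)T^{\theta-1}$. Moreover,

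$$
\partial Y=2(K-1)S\,T^{\theta-1}+K(\theta-1)\Big(S^2-\sum_i x_i^2\Big)T^{\theta-2}.
$$

Since $0\le S^2-\sum_i x_i^2\le(1-1/K)S^2$, it follows that $0\le\partial Y\le CT^\theta$. Now (4) gives

$$
LY\ge cS\,T^{\theta-1}\mathbf 1\{m\ge1\}-C\varepsilon T^\theta-CT^{\theta-1},
$$

and therefore

$$
\mathbb E[T^\theta;\,m\ge1]\le C\,\mathbb E[\varepsilon T^\theta+T^{\theta-1}]. \tag{8}
$$

Taking $\theta=k+\alpha$ and using (1) and (7) proves the first claim.

Finally, let $V=(1+x_1)^{1+\alpha}$. Convexity gives

$$
LV\ge c(1+x_1)^{\alpha-1}-CT^\alpha\big(\varepsilon+\mathbf 1\{m\ge1\}\big).
$$

Taking expectations proves the second claim for $k=0$. By (6), $L(SV)\ge S\,LV-C\varepsilon T^{1+\alpha}-CT^\alpha$. Taking expectations again proves it for $k=1$. ∎

### C. Test functions

The next lemma is where $\alpha$ arises.

**Lemma 3.** *For $|I|=2$, there are positive functions $h$ and $g$, of degrees $\alpha$ and $\alpha/4$, such that away from the origin*

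$$
\partial h>0,\qquad \partial g>0,\qquad \mathcal Ah=0,\qquad \mathcal Ag<0,
$$

*and, on each face $x_i=0$, $\ \mathcal B_ih=0$ and $\mathcal B_ig<0$.*

*Proof.* Put $u=(x_1+x_2)/t$, $v=x_2-x_1$ and $\zeta=u+\mathrm iv$. The quadrant becomes the wedge $|\arg\zeta|\le\varphi$, and

$$
\mathcal A=2(\partial_u^2+\partial_v^2),\qquad \partial=\frac2t\,\partial_u,\qquad \mathcal B_1=\tan\psi\;\partial_u-\partial_v .
$$

For $0<\theta<1$, the function $h_\theta=\operatorname{Re}\zeta^\theta$ is positive and harmonic on the wedge, and $\partial_uh_\theta>0$. On the face $x_1=0$ we have $\arg\zeta=\varphi$, so

$$
\mathcal B_1h_\theta=\theta|\zeta|^{\theta-1}\,\frac{\sin(\psi-(1-\theta)\varphi)}{\cos\psi}.
$$

This is zero for $\theta=\alpha$ and negative for $\theta<\alpha$. The other face is symmetric.

Take $h=h_\alpha$ and $g=\sqrt{h_{\alpha/2}}$. The square root of a positive harmonic function with nonzero gradient is strictly superharmonic, so $\mathcal Ag<0$. ∎

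The following lemma ensures that larger groups of empty queues do not produce a larger exponent. It is proved in Appendix A.

**Lemma 4.** *For $3\le j\le K-1$, there is a positive function $f_j$ of $j$ coordinates, of degree $\alpha$, such that away from the origin $\partial f_j>0$, $\mathcal Af_j>0$, and $\mathcal B_if_j>0$ on each face $x_i=0$.*

By homogeneity and compactness, each strict inequality in these lemmas holds with a margin of $c$ times the corresponding power of $s$.

### D. The upper bound

Set $f_2=h-g$. For $2\le j\le K-1$ and large $s$, we have $f_j=\Theta(s^\alpha)$ and $\partial f_j>0$.

We claim that there is $s_0\ge2$ such that, for $|I|=j$ and $s\ge s_0$,

$$
Lf_j(x_I)\ge c\,s^{\alpha/4-2}+s^{\alpha-1}\Big(c\,\mathbf 1\{j\ge3,\ \emptyset\ne Z\subseteq I\}-C\,\mathbf 1\{Z\not\subseteq I\}-C\varepsilon\Big). \tag{9}
$$

There are three cases.

1. If $Z=\emptyset$, use (5). Here $\mathcal Af_j\ge cs^{\alpha/4-2}$, which dominates the remainder $O(s^{\alpha-3})$.
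2. If $\emptyset\ne Z\subseteq I$, use (4) with $\beta\ge0$. The boundary sum is at least $cs^{\alpha-1}$ for $j\ge3$, and at least $cs^{\alpha/4-1}$ for $j=2$. Both dominate the remainder $O(s^{\alpha-2})$.
3. If $Z\not\subseteq I$, use $|Lf_j|\le Cs^{\alpha-1}$.

We now combine these functions so that the gains in the second case pay for the losses in the third. Let

$$
F_I=\big(f_{|I|}(x_I)-M_{|I|}\big)^+,
$$

and call $I$ *active* at $x$ if $F_I(x)>0$. Choose the positive constants $M_{K-1},M_{K-2},\dots,M_2$, in this order, so large that:

- every active set has $s\ge s_0$;
- every superset of an active set, of size at most $K-1$, is active.

This is possible because each $f_j$ is bounded on bounded sets and tends to infinity with $s$. If $I$ is inactive, then $LF_I\ge0$. If $I$ is active, then $LF_I\ge Lf_{|I|}(x_I)$, so (9) applies.

For a large constant $N$, define

$$
F=\sum_{2\le|I|\le K-1}N^{|I|}F_I .
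$$

Suppose that $I$ is active and $Z\not\subseteq I$. The set $I'=I\cup Z$ is strictly larger than $I$ and has the same sum $s$.

If $|I'|\le K-1$, then $I'$ is active and contributes a gain of $cN^{|I'|}s^{\alpha-1}$ through (9). The total loss assigned to $I'$ in this way is at most $2^KCN^{|I'|-1}s^{\alpha-1}$. We fix $N$ so that the gain is larger.

If $|I'|=K$, then $s=S$ and $m\ge1$, and the loss is $O(T^{\alpha-1})$.

Fix $n_0$ such that $\{1,2\}$ is active when $x_1=x_2=n_0$. Keeping the first term of (9) for this set, we obtain at every state

$$
LF\ge c\,\mathbf 1\{x_1=x_2=n_0\}-C\varepsilon\sum_i(1+x_i)^{\alpha-1}-CT^{\alpha-1}\mathbf 1\{m\ge1\}. \tag{10}
$$

We also have $0\le F\le CT^\alpha$ and $|\Delta F|\le C|\Delta|\sum_i(1+x_i)^{\alpha-1}$. Hence (6), (1) and Lemma 2 give

$$
\mathbb E[S\,LF]\le K\varepsilon\,\mathbb EF+C\,\mathbb E(1+X_1)^{\alpha-1}\le C\varepsilon^{1-\alpha}.
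$$

Multiply (10) by $S$, take expectations, and use Lemma 2 once more. The result is

$$
\mathbb E[S;\,X_1=X_2=n_0]\le C\varepsilon^{1-\alpha}.
$$

From any state with $x_1=x_2=0$, with probability at least $c$, each of the next $n_0$ slots has no exceedance and exactly one arrival to each of queues 1 and 2. The chain then reaches $x_1=x_2=n_0$ without decreasing $S$. By stationarity, the upper bound in (3) follows.

### E. The lower bound

Let $I=\{1,2\}$, $s=x_1+x_2$ and $H=h+g$. We claim that there is an integer $s_1\ge2$ such that

$$
LH\le-c\,\varepsilon s^{\alpha-1}\quad\text{if } s\ge s_1,\qquad LH\le C\quad\text{if } s<s_1. \tag{11}
$$

The second bound is immediate. For $m=0$, the first follows from (5) and Lemma 3. For $m\ge1$, use (4), noting that at most one of queues 1 and 2 is empty.

- If one is empty, then $\beta=\mu-w_{m-1}\le0$, and the boundary term is at most $-cs^{\alpha/4-1}$.
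- If neither is empty, then $\beta=\mu-w_m<0$, so $\beta\,\partial H\le-cs^{\alpha-1}$.

In both cases the remainder $O(s^{\alpha-2})$ is absorbed, and the term $-\varepsilon\,\partial H$ gives (11).

Next, let $\chi(y)=1-e^{1-y}$. For a constant $0<\eta\le1$, define the bounded function

$$
G=\min\{0,\ \varepsilon^\alpha H-\eta\,\chi(\varepsilon S)\}.
$$

The function $\chi$ is increasing and has bounded first and second derivatives on $[0,\infty)$. Since $\ell_m\ge0$, we get $L[\chi(\varepsilon S)]\ge-C\varepsilon^2$.

Where $G=0$, we have $LG\le0$. Where $G<0$, we have $S>1/\varepsilon$, $\varepsilon s\le C$, and

$$
LG\le\varepsilon^\alpha LH+C\eta\varepsilon^2 .
$$

If also $s\ge s_1$, then $\varepsilon^\alpha LH\le-c\varepsilon^2(\varepsilon s)^{\alpha-1}\le-c\varepsilon^2$. These constants do not depend on $\eta$. Fixing $\eta$ small therefore gives

$$
LG\le-c\,\varepsilon^2\,\mathbf 1\{G<0\}+C\varepsilon^\alpha\,\mathbf 1\{s<s_1,\ S>1/\varepsilon\}.
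$$

Taking expectations,

$$
\mathbb P(s<s_1,\ S>1/\varepsilon)\ge c\,\varepsilon^{2-\alpha}\,\mathbb P(G<0). \tag{12}
$$

We now show that $\mathbb P(G<0)\ge c$. For small $\delta>0$, choose an open ball $O$ around $(\delta,\delta,3,\dots,3)$, inside the open orthant, on which $h(y_1,y_2)<\eta\chi(2)/2$ and $\sum_i y_i>2$. Since

$$
\varepsilon^\alpha H(x)=h(\varepsilon x)+\varepsilon^{3\alpha/4}g(\varepsilon x),
$$

the condition $\varepsilon x\in O$ implies $G(x)<0$ for small $\varepsilon$.

By (1), Lemma 2 and Markov's inequality, there is a compact subset $\mathcal C$ of the open orthant with $\mathbb P(\varepsilon X\in\mathcal C)\ge1/2$ for all small $\varepsilon$. Until some queue empties, $X$ coincides with a random walk with i.i.d. steps. Scale this walk by $\varepsilon$ in space and by $\varepsilon^2$ in time. By Donsker's theorem for triangular arrays, it converges to a Brownian motion with drift $-(1,\dots,1)$ and covariance $a(\mathrm{Id}-bJ)$. This covariance is nondegenerate because $Kb<1$.

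From any point of $\mathcal C$, this Brownian motion has positive probability of staying in the open orthant up to time 1 and ending in $O$. That set of paths is open, and $\mathcal C$ is compact. Hence, for small $\varepsilon$,

$$
\inf_{x:\,\varepsilon x\in\mathcal C}\ \mathbb P_x\big(\varepsilon X(\lfloor\varepsilon^{-2}\rfloor)\in O\big)\ge c .
$$

Stationarity gives $\mathbb P(G<0)\ge c$.

Finally, from a state with $s<s_1$, with probability at least $c$, queues 1 and 2 are both empty after $s_1$ slots. During that time $S$ decreases by at most $s_1$. So (12) and stationarity yield

$$
\mathbb E[S;\,X_1=X_2=0]\ge c\,(1/\varepsilon-s_1)\,\varepsilon^{2-\alpha}\ge c\,\varepsilon^{1-\alpha}.
$$

This proves (3), and with it both bounds in Theorem 1. ∎

### F. The probability of success

The second and third models of [1] are built on $p_{succ}$. Its saturated value is $K\mu$, and (3) determines how fast this value is approached.

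**Theorem 2.** *In the model of Section II, for fixed $K\ge3$ and $\varepsilon\to0$, both $\mathbb P(X_1=0)$ and $p_{succ}-K\mu$ are $\Theta(\varepsilon\log(1/\varepsilon))$.*

*Proof.* By convexity and Taylor's theorem,

$$
L(T\log T)=(1+\log T)(\ell_m-K\varepsilon)+\Theta(1/T).
$$

Hence $\mathbb E[1/T]$ is within constant factors of

$$
K\varepsilon\,\mathbb E\log T-\mathbb E[\ell_m\log T].
$$

Jensen's inequality, applied to (1) and to (7), gives $\mathbb E\log T=\log(1/\varepsilon)+O(1)$. Under the probability weights $\ell_m/(K\varepsilon)$, Jensen's inequality and (3) give

$$
0\le\mathbb E[\ell_m\log T]\le K\varepsilon\big(\alpha\log(1/\varepsilon)+C\big).
$$

Since $\alpha<1$, we conclude that $\mathbb E[1/T]=\Theta(\varepsilon\log(1/\varepsilon))$.

Inequality (8) with $\theta=0$ gives $\mathbb P(m\ge1)\le C\varepsilon+C\,\mathbb E[1/T]$. For the converse, take $V=(1+\sum_i x_i^2)^{1/2}$, which is convex and 1-Lipschitz. If $x_i$ is a smallest coordinate, then $\partial_i^2V\ge c/T$ on the segment from $x$ to $x+e_i$. Therefore

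$$
LV\ge c/T-C\varepsilon-C\,\mathbf 1\{m\ge1\},
$$

and so $\mathbb E[1/T]\le C\varepsilon+C\,\mathbb P(m\ge1)$.

By symmetry, $\mathbb P(X_1=0)$ has the same order as $\mathbb P(m\ge1)$. The second claim follows from

$$
p_{succ}-K\mu=\frac{K\mu\,\mathbb P(X_1=0)-K\varepsilon}{1-\mathbb P(X_1=0)}.\qquad∎
$$

## IV. Limits of Approximate Models

We now turn from the system to the models used to describe it.

**Definition 1.** A *finite model* is a finite formula in $\lambda$ and finitely many real unknowns that determines one real prediction for each $\lambda$ in a left neighborhood of $\mu$. It may use polynomial equations and inequalities with real coefficients, logical connectives, and quantifiers over real variables. It may also use restricted analytic functions, that is, functions analytic near a compact box whose arguments are confined to that box. Its size and coefficients may depend arbitrarily on $K$.

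The three models of [1] are of this type, once a solution is selected by a rule such as taking the smallest one. In the first, clearing denominators makes all the equations polynomial. The second also uses the exponential of a utilization that lies in $[0,1]$. The third couples a cubic equation with an algebraic fixed point equation. Tracking any fixed number of additional queue levels or correlations, and closing the equations algebraically, again gives a finite model.

A function defined by such a formula is called globally subanalytic. We use the following result of van den Dries [11].

> A globally subanalytic function $f:(0,\varepsilon_0)\to\mathbb R$ either vanishes for all small $\varepsilon$, or satisfies $f(\varepsilon)\sim\kappa\varepsilon^q$ as $\varepsilon\to0$, with $\kappa\ne0$ and $q$ rational.

**Theorem 3.** *In the model of Section II, fix $K\ge3$.*

1. *Every prediction $\widehat W$ given by a finite model satisfies*
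$$
\liminf_{\varepsilon\to0}\ \varepsilon^{\alpha}\,|W-\widehat W|\ge c_1,
$$
*where $c_1$ is the constant of Theorem 1 and does not depend on the model. The finite model $\widehat W=W_0$ has error at most $c_2\varepsilon^{-\alpha}$ for small $\varepsilon$.*
2. *For every prediction $\widehat p$ given by a finite model, the ratio $|\widehat p-K\mu|/(p_{succ}-K\mu)$ tends to $0$ or to $\infty$ as $\varepsilon\to0$.*
3. *On no left neighborhood of $\mu$ is $W(\lambda)$ algebraic, or a solution of a nontrivial linear differential equation with coefficients in $\mathbb Q[\lambda]$.*

*Proof.* The difference $\widehat W-W_0$ is globally subanalytic. Since $\alpha$ is irrational, $\varepsilon^\alpha|\widehat W-W_0|$ tends to $0$ or to $\infty$. By Theorem 1, $\varepsilon^\alpha(W-W_0)$ stays in $[c_1,c_2]$. The triangle inequality gives the first claim.

Similarly, $\widehat p-K\mu$ is eventually zero or is asymptotic to a multiple of a power of $\varepsilon$. Theorem 2 gives the second claim.

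If $W$ were algebraic, each of its values near $\mu$ would lie on one of finitely many Puiseux branches. Each branch has the dichotomy used above, which contradicts Theorem 1. Differential equations are treated in Appendix C. ∎

As an example, take the constant collision probability model of [1] in its finite-$K$ form, with exceedance rate $1/K$. Its utilization $\rho$ solves

$$
\lambda=\frac\rho K\Big(1-\frac\rho K\Big)^{K-1}.
$$

The right side has a nondegenerate maximum $\mu$ at $\rho=1$. Hence $1-\rho=\Theta(\sqrt\varepsilon)$, the predicted delay is $\Theta(\varepsilon^{-1/2})$, and the delay error is $\Theta(1/\varepsilon)$. By Theorem 3, a finite model can reduce this error to order $\varepsilon^{-\alpha}$, and no further. This concerns fixed $K$ and $\varepsilon\to0$, so it is consistent with the good agreement reported in [1] for many users at a fixed load.

## V. Conclusion

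For $K\ge3$ identical users with memoryless channels, exceedance probability $1/K$, and Poisson or Bernoulli arrivals, we found the leading term of the mean delay near capacity and the exact order of the next term. That term comes from slots in which two queues are empty while others are long. Its exponent is transcendental, whereas finite models produce only rational exponents. The best error order for such a model is therefore exactly $\varepsilon^{-\alpha}$.

Our constants depend on $K$, and we have not shown that $\varepsilon^\alpha(W-W_0)$ converges. The results cover the Good-Bad channel of [1] when its two transition probabilities sum to one, since it is then memoryless. They therefore rule out a finite model with bounded delay error across that whole family. The corresponding expansion for channels with memory remains open.

## Appendix A. Test Functions for Three or More Queues

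We prove Lemma 4. It suffices to find a function with all the stated properties, except that $\mathcal B_if=0$ on $x_i=0$. Indeed,

$$
\mathcal B_i(s^\alpha)=\alpha(1-j/K)s^{\alpha-1}>0 .
$$

Adding a small multiple of $s^\alpha$ thus makes the boundary inequalities strict, and by compactness it preserves the others.

Write $p_k=\sum_{i\le j}x_i^k$ and $\Gamma(U)=\sum_i(\partial_iU)^2-b(\partial U)^2$. For positive $U$,

$$
\mathcal A(U^r)=rU^{r-2}\big[U\,\mathcal AU-(1-r)\Gamma(U)\big]. \tag{13}
$$

### 1) A quadratic function

Let $U=p_2+p_1^2/(K-j)$. Then $\partial U=2Kp_1/(K-j)>0$ and $\mathcal B_iU=2x_i$. So for $f=U^{\alpha/2}$, only $\mathcal Af>0$ needs checking.

Write $U=x^{\mathsf T}Mx$, where $M=\mathrm{Id}+J/(K-j)$. The matrices $M$ and $\mathrm{Id}-bJ$ commute. Their product has the eigenvalue 1 with multiplicity $j-1$, and the eigenvalue

$$
\gamma=\frac{K(1-bj)}{K-j}>1 .
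$$

Hence $\mathcal AU=2(j-1+\gamma)$ and $\Gamma(U)\le4\gamma U$. By (13), it is enough that

$$
\frac{j-1}{\gamma}>1-\alpha. \tag{14}
$$

For $3\le j\le K-2$, the left side exceeds $(j-1)(K-j)/K\ge2(K-3)/K$. This is at least 1 when $K\ge6$. When $K=5$ it equals $4/5$, and $\alpha>1/4$. So (14) holds in these cases.

Now let $j=K-1$ and $K\ge6$. Both $K\mu$ and $\mu$ decrease with $K$, so evaluation at $K=6$ gives $Kb\le K\mu/(2-\mu)<0.208$. Also,

$$
(K-1)\tan\frac{\pi}{4(K-1)}\le5\tan\frac{\pi}{20}<0.792 .
$$

It follows from (2) that

$$
\tan(\varphi-\psi)=\frac{1-Kb}{t(K-1)}>\frac{0.792}{K-1}>\tan\frac{\pi}{4(K-1)} .
$$

Since $\varphi<\pi/4$, we obtain $\alpha>1/(K-1)$. Furthermore,

$$
b(K-1)\ge\tfrac12(1-1/K)^K\ge\tfrac12(5/6)^6>\tfrac16 .
$$

Therefore

$$
\frac{j-1}{\gamma}>\frac{6(K-2)}{5K}\ge\frac{K-2}{K-1}>1-\alpha,
$$

which is (14).

### 2) A cubic function

The remaining cases are $j=K-1$ with $K\in\{4,5\}$. Take

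$$
R=p_3+3p_1p_2+2p_1^3 .
$$

Then

$$
\partial_iR=3(x_i^2+2p_1x_i+p_2+2p_1^2),\qquad \partial R=3K(p_2+2p_1^2)>0,
$$

so $\mathcal B_iR=0$ on $x_i=0$. We show that $\mathcal A(R^{\alpha/3})>0$.

By homogeneity, assume $p_1=1$. Put

$$
q=p_2\in[1/j,1],\qquad a_1=2K\big(3-b(2K-1)\big),\qquad a_2=K+1-bK^2 .
$$

Differentiation gives

$$
\mathcal AR=3a_1,\qquad \Gamma(R)=9\big[p_4+4p_3+4q+a_2(q+2)^2\big].
$$

By (13), we need

$$
a_1(p_3+3q+2)-(3-\alpha)\big[p_4+4p_3+4q+a_2(q+2)^2\big]>0. \tag{15}
$$

For $K=4$, $b$ is $27/512$ or $27/485$. For $K=5$, it is $128/3125$ or $128/2997$. For both arrival laws, $a_1\ge d_1$, $a_2\le d_2$ and $3-\alpha\le d_3$, with the following constants.

| $K$ | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|
| 4 | 20.88 | 4.157 | 2.646 |
| 5 | 26.1 | 5 | 2.75 |

We have $p_4\le p_3$, and the Cauchy–Schwarz inequality gives $p_3\ge q^2$. Since $d_1>5d_3$, the left side of (15) is at least

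$$
Q(q)=d_1(q^2+3q+2)-d_3\big[5q^2+4q+d_2(q+2)^2\big].
$$

This quadratic is concave, because $d_1<d_3(5+d_2)$. It is therefore enough to check the endpoints. For $K=4$, $Q(1/3)>0.07$ and $Q(1)>2$. For $K=5$, $Q(1/4)>0.18$ and $Q(1)>8$. This proves (15) and Lemma 4. ∎

## Appendix B. Transcendence of the Exponent

Write $\mu=u/v$, where $u=(K-1)^{K-1}$ and $v=K^K$ are coprime. Put $k=1-2/K$. The numbers

$$
\cos2\varphi=\frac{b}{1-b},\qquad \cos2\psi=\frac{t^2-k^2}{t^2+k^2}
$$

are rational.

For Poisson arrivals let $d=2v-u$, so that $\cos2\varphi=u/d$. For Bernoulli arrivals let $d=v-u$, so that $\cos2\varphi=u/(2d)$. In both cases $d>2$. The integer $d$ is odd, except in the Poisson case with $K$ odd, where $d\equiv2\pmod4$. Thus $d$ has an odd prime factor $r$.

The prime $r$ divides neither $u$ nor $v$, so $\cos2\varphi$ has negative $r$-adic valuation. Modulo $r$ we have $b\equiv1$ and $t^2\equiv-1$. Hence

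$$
t^2+k^2\equiv k^2-1=-\frac{4(K-1)}{K^2}\not\equiv0\pmod r,
$$

and $\cos2\psi$ has nonnegative $r$-adic valuation.

Suppose that $n\varphi=n'\psi$ for positive integers $n,n'$. Then

$$
\mathsf T_n(\cos2\varphi)=\mathsf T_{n'}(\cos2\psi),
$$

where $\mathsf T_n$ is the Chebyshev polynomial. It has integer coefficients and leading coefficient $2^{n-1}$. So the left side has negative $r$-adic valuation and the right side does not, a contradiction. Thus $\psi/\varphi$ is irrational.

The Gelfond–Schneider theorem [12] states that a ratio of nonzero logarithms of algebraic numbers is either rational or transcendental. The numbers $e^{2\mathrm i\varphi}$ and $e^{2\mathrm i\psi}$ are algebraic. Hence $\psi/\varphi$ is transcendental, and so is $\alpha$. ∎

## Appendix C. Linear Differential Equations

Suppose that $W$ satisfies a nontrivial linear differential equation over $\mathbb Q[\lambda]$ on a left neighborhood of $\mu$. Since $W_0\in\mathbb Q(\lambda)$ and $\mu\in\mathbb Q$, the function $W-W_0$ satisfies a homogeneous equation of this kind in $\varepsilon$.

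We use the classical local theory of such equations ([13, Ch. 3] and [14, §19]). There is a basis of formal solutions of the form

$$
e^{P(\varepsilon^{-1/r})}\,\varepsilon^{\rho}\sum_{n\ge0}\sum_{k=0}^{k_0}c_{nk}\,\varepsilon^{n/r}(\log\varepsilon)^k .
$$

Here $r$ is a positive integer, $P$ is a polynomial without constant term, and $\rho$ is algebraic because the equation is defined over $\mathbb Q$. These formal solutions are the asymptotic expansions, as $\varepsilon\downarrow0$, of a basis of actual solutions.

Expand $W-W_0$ in this basis and collect the nonzero terms of largest modulus. This gives

$$
W-W_0=e^{P_0(\varepsilon^{-1/r})}\,\varepsilon^{\nu}\,|\log\varepsilon|^{k}\Big(\sum_l c_l\,e^{\mathrm i\theta_l(\varepsilon)}+o(1)\Big),
$$

where $P_0$ is a real polynomial without constant term and $\nu$ is a real algebraic number. The sum is finite and nonempty, and each $c_l\ne0$. The phases $\theta_l$ are distinct. Each is a real polynomial in $\varepsilon^{-1/r}$ without constant term, plus a real multiple of $\log\varepsilon$.

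In the variable $\log(1/\varepsilon)$, the derivative of a difference of two phases is either a nonzero constant or eventually monotone and unbounded. Integration by parts then shows that the mean square of the sum tends to $\sum_l|c_l|^2>0$. So the bracket is bounded, and it stays away from zero along some sequence $\varepsilon\to0$.

Comparing with Theorem 1 along that sequence forces $P_0=0$ and $\nu=-\alpha$. This contradicts the transcendence of $\alpha$. ∎
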